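\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{On the Wigner $K$-Matrix of the GOE with Many Channels: Theta Functions and a Parity Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $K$ be an $M\times M$ diagonal block of the resolvent (the Wigner $K$-matrix) of an $N\times N$ matrix from the Gaussian Orthogonal Ensemble (GOE), at a fixed energy in the bulk. Fyodorov and Nock noticed that some averages of half-integer powers of GOE characteristic polynomials remember the parity of $N$. We ask whether $K$ can remember it too. We determine the law of $K$, with an error tending to zero in total variation, uniformly for $1\le M\le m_0N$, where $m_0>0$ is a small constant depending on the energy. For $M=o(N)$ the unfolded eigenvalues are asymptotically those of the Circular Orthogonal Ensemble (COE). For $M$ proportional to $N$ they are not. The pair repulsion becomes the geometric mean of a rational and an elliptic one, and the density acquires a Jacobi theta factor. At the band centre this factor is $\vartheta_3$ for even $N$ and $\vartheta_4$ for odd $N$.
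\end{abstract}

\section{Motivations, background and results}

\subsection{Introduction}

This article is concerned with the distribution of the matrix
\begin{equation}\label{K}
K_{ab}=\big[(E-H)^{-1}\big]_{ab},\qquad 1\le a,b\le M,
\end{equation}
when $M$ is allowed to grow with $N$. Here $H$ is a real symmetric $N\times N$ matrix with density proportional to $\exp(-\frac N4\Tr H^2)$, the energy $E\in(-2,2)$ is fixed, and angular brackets will denote averages over $H$. In scattering theory \eqref{K} is the Wigner $K$-matrix for $M$ fixed orthogonal channels of unit strength \cite{VWZ}, and $S=(1-iK)(1+iK)^{-1}$ is the scattering matrix. Other channel strengths only rescale the rows and columns of $K$.

Two observations of Fyodorov and Nock \cite{FN} suggest our question. First, some averages of half-integer powers of characteristic polynomials, for instance $\av{\sgn\det(E-H)}$, depend on the parity of $N$ however large $N$ is. Second, for Gaussian couplings the Fourier transform of the law of $K$ is an average of the same family, and contains the same sign factors. Yet the limit law expected for fixed $M$, Brouwer's matrix Cauchy density
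\begin{equation}\label{cauchy}
\mathrm{const}\times\det(1-EK+K^2)^{-(M+1)/2},
\end{equation}
bears no trace of parity. How many channels does $K$ need in order to feel the parity of $N$, and what is its law when it does?

We answer this for all $M\le m_0N$, with a small constant $m_0(E)$ that we do not compute. The law is given in Eq.~\eqref{main}. Parity enters it through a theta function, whose oscillating part has size $(M/N)^2$.

\subsection{Motivations and background.}

\begin{itemize}
\item {\bf Finitely many channels.} Brouwer \cite{Bro} proved the Cauchy law for Lorentzian Hamiltonians and conjectured that it is universal. It was established for unitary invariant ensembles and fixed $M$ in \cite{FKN}, and for $M=1$ under general assumptions in \cite{AW}. For the GOE at $E=0$, the law of an off-diagonal entry was found in \cite{FN} to agree with \eqref{cauchy}. See \cite{FS} for a recent review.

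\item {\bf Many channels.} The regime $M\propto N$ has been studied for $S$-matrix correlation functions \cite{LSSS} and for the resonances, which then keep a finite distance from the real axis \cite{HILSS}. We know of no earlier description of the full law of $K$ in this regime.

\item {\bf Related ideas.} Eq.~\eqref{z} below is Pastur's equation \cite{Pas} for a deformed GOE matrix. The Gaussian free field of Section~\ref{sclt} is a relative of the one found by Borodin \cite{Bor} for minors of Wigner matrices, and we obtain it by the method of characteristics, as in \cite{HL}. A sum over an unobserved integer is known to produce theta functions and parity effects in multi-cut matrix models \cite{BDE}. Log-gases were compared by a change of variables in \cite{Shc}. Our Eq.~\eqref{pde} is akin to the differential systems for ratios of characteristic polynomials in \cite{DL} and to the soft-edge equation of \cite{BV}. The main new step is to extract from it a bound on the Fisher information, which upgrades a central limit theorem to convergence in total variation.
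\end{itemize}

\subsection{The results.}

Let $P$ be the projection on the first $M$ coordinates, and split $H$ into blocks accordingly. We work with
\[
Y=K^{-1}=E-H_{11}-H_{12}(E-H_{22})^{-1}H_{21}.
\]
Its eigenvalues $y_1,\dots,y_M$ are the values of $y$ for which $E$ is an eigenvalue of $H+yP$. The law of $Y$ is invariant under orthogonal conjugation, so the joint density $\cP$ of the $y_j$ determines the law of $K$. Put
\[
m=M/N,\qquad q(y)=1-Ey+y^2,\qquad \zeta=\tfrac12\big(E-i\sqrt{4-E^2}\big).
\]
The answer is built from the following deterministic objects, whose stated properties are checked in Section~\ref{sprel}.

For small $m$ and $t$ in the closed upper half-plane, let $z=z(t)$ be the solution near $\zeta$ of
\begin{equation}\label{z}
E=z+\frac{1-m}{z}+\frac{m}{z-t}.
\end{equation}
With $z_a=z(t_a)$ and principal logarithms, set
\begin{align}
D(t_1,t_2)&=1-\frac{1-m}{z_1z_2}-\frac{m}{(z_1-t_1)(z_2-t_2)},\label{D}\\
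\Lambda(t)&=N\Big[\tfrac12(E-z)^2+(1-m)\log z+m\log(z-t)\Big]+\tfrac12\log D(t,t).\label{Lam}
\end{align}
The smooth counting function and the unfolding angle are
\[
\bar n(y)=-\frac1\pi\im\Lambda(y),\qquad
\theta(y)=\frac{2\pi}{M}\big(\bar n(y)-\bar n(-\infty)\big)\in(0,2\pi).
\]

As $y$ runs over $\mathbb R\cup\{\infty\}$, the point $z(y)$ traces a small loop $\Gamma$ in the lower half-plane. Let $\Phi$ map the region between $\Gamma$ and the real axis conformally onto an annulus $\kappa<|\Phi|<1$, with $\Gamma$ going to the inner circle. Let $\phi(y)\in(0,2\pi)$ be the angle swept by $\Phi(z(x))$ as $x$ runs from $-\infty$ to $y$. The inner radius is
\begin{equation}\label{kappa}
\kappa=m\,(4-E^2)^{-3/2}\,(1+O(m)).
\end{equation}
Finally, define
\[
\vartheta_1(\varphi)=\sin\frac\varphi2\prod_{k\ge1}|1-\kappa^{2k}e^{i\varphi}|^2,\qquad
\vartheta_3(\varphi)=\sum_{k\in\mathbb Z}\kappa^{2k^2}e^{ik\varphi}.
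\]
Up to normalisation these are Jacobi's functions of the argument $\varphi/2$, with nomes $\kappa$ and $\kappa^2$ respectively.

\begin{itemize}
\item {\bf The law of $K$.} Write $\phi_j=\phi(y_j)$, and let $\cP_*$ be the probability density
\begin{equation}\label{main}
\begin{split}
\cP_*(y_1,\dots,y_M)\propto{}&\vartheta_3\Big(\Omega+\sum_j\phi_j\Big)
\prod_{i<j}\big|(y_i-y_j)\,\vartheta_1(\phi_i-\phi_j)\big|^{1/2}\\
&\times\prod_j\theta'(y_j)^{1/2}\,\phi'(y_j)^{1/4}\,e^{-V(y_j)},
\end{split}
\end{equation}
where
\[
\Omega=\int\bar n\,d\phi,\qquad
V(y)=\frac12\int\log\big|(y-x)\,\vartheta_1(\phi(y)-\phi(x))\big|\,d\bar n(x).
\]

\begin{theorem}\label{T1}
For every $E\in(-2,2)$ there is $m_0>0$ such that
\[
\lim_{N\to\infty}\ \max_{1\le M\le m_0N}\ \int_{\mathbb R^M}|\cP-\cP_*|=0 .
\]
\end{theorem}

\item {\bf When unfolding suffices.} Let $\cQ$ be the law of the $y_j$ under which $\theta_j=\theta(y_j)$ are the eigenangles of the COE:
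\[
\cQ\propto\prod_{i<j}\Big|\sin\frac{\theta_i-\theta_j}2\Big|\prod_j\theta'(y_j).
\]

\begin{theorem}\label{T2}
Let $N\to\infty$ with $1\le M\le m_0N$. The relative entropy $\int\cP\log(\cP/\cQ)$ stays bounded, and it tends to zero if $M/N\to0$. If $M/N\to\mu>0$, then $\liminf\int|\cP-\cQ|>0$.
\end{theorem}

For fixed $M$ we have $\theta'\to\sqrt{4-E^2}/q$, and we recover \eqref{cauchy}.

\item {\bf The parity effect.}
\begin{corollary}\label{C3}
Let $E=0$ and $M\le m_0N$. Then $\Omega=\pi N$, so the first factor in \eqref{main} equals
\[
1+2\sum_{k\ge1}(-1)^{kN}\kappa^{2k^2}\cos\Big(k\sum_j\phi_j\Big).
\]
If moreover $M/N\to\mu>0$, then
\begin{equation}\label{detS}
(-1)^N\av{\det S}\to\Big(\frac{1-a}{1+a}\Big)^2=\frac{\mu^2}{64}+O(\mu^3),\qquad
a=\frac{1-\mu}{r^2}+\frac{\mu}{(1+r)^2},
\end{equation}
where $r$ is the positive solution of $r=(1-\mu)/r+\mu/(1+r)$.
\end{corollary}
\end{itemize}

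\section{Derivation of the main results.}

We first derive an exact equation for the density of $Y$ and use it to bound the Fisher information of $f=\cP/\cQ$. This bound forces $f$ to be close to a function of finitely many Fourier modes of a counting function. We then compute the limit law of those modes.

\subsection{Preliminaries.}\label{sprel}

Throughout, $m\le m_0$, with $m_0$ small and $N$ large. Constants $C,c>0$ depend only on $E$ unless we say otherwise. We regard $\mathbb R\cup\{\infty\}$ as a circle with the angle $\theta_0(y)=\sqrt{4-E^2}\int_{-\infty}^y dx/q(x)$, for which
\begin{equation}\label{chord}
2\sin\frac{\theta_0(y)-\theta_0(x)}2=\sqrt{4-E^2}\,\frac{y-x}{\sqrt{q(y)q(x)}}.
\end{equation}
The symbol $O_s(m)$ denotes a smooth function on this circle, or on its square, that is $O(m)$ together with each of its derivatives in the angles.

Eq.~\eqref{z} is equivalent to $q(z)=mt/(t-z)$, and $\zeta$ is a simple root of $q$. On the disc $|t-\zeta|>\frac12|\im\zeta|$ of the Riemann sphere, the implicit function theorem gives the analytic solution
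\begin{equation}\label{zexp}
z(t)=\zeta+\frac{m}{\zeta-\bar\zeta}\,\frac{t}{t-\zeta}+O(m^2).
\end{equation}
The term of order $m$ is a M\"obius map. Hence $z$ is univalent near the closed upper half-plane, and maps the open half-plane onto the interior of $\Gamma$. Also $D(t,t)=1-\bar\zeta^2+O(m)$ has positive real part.

The function $G(t)=1/(t-z(t))$ is the Stieltjes transform of the probability density $\rho(y)=-\im G(y)/\pi$. By \eqref{z} the bracket in \eqref{Lam} is stationary in $z$. Therefore
\begin{equation}\label{stielt}
\int\frac{d\bar n(x)}{t-x}=\Lambda'(t)=MG(t)+\frac12\frac{d}{dt}\log D(t,t),
\qquad \theta-\theta_0=O_s(m).
\end{equation}

By \eqref{chord} and \eqref{zexp}, the Green kernel of the lower half-plane, restricted to $\Gamma$, is
\begin{equation}\label{green}
\begin{split}
g(y,x)&=\log\bigg|\frac{z(y)-\overline{z(x)}}{z(y)-z(x)}\bigg|\\
&=\log\frac{(4-E^2)^{3/2}}{m}-\log\Big|2\sin\frac{\theta_0(y)-\theta_0(x)}2\Big|+O_s(m).
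\end{split}
\end{equation}
The function $-\log|\Phi|$, continued by a constant inside $\Gamma$, is the Green potential of the probability measure $d\phi/2\pi$. Thus $\int g(y,x)\,d\phi(x)=2\pi\log(1/\kappa)$ for all $y$. Inserting \eqref{green} and comparing Fourier coefficients gives \eqref{kappa} and $\phi-\theta_0=O_s(m)$.

Let $n(y)$ be the number of eigenvalues of $H+yP$ above $E$. Inertia is additive under Schur complements, so $n(y)=n(-\infty)+\#\{j:y_j<y\}$. The difference $h=n-\bar n$ is a function on the circle. The $y_j$ determine it up to an additive integer, and in this sense it is also defined under $\cQ$ and $\cP_*$. Put
\[
h_0=\frac1{2\pi}\int h\,d\theta,\qquad T_k=\int e^{ik\theta}dh=\sum_je^{ik\theta_j}\quad(k\ge1),\qquad
F=1+\sum_{k\ge1}\frac{|T_k|}{k^3}.
\]
The variable $e^{2\pi ih_0}$ equals $e^{-i\sum_j\theta_j}$ times a deterministic phase. We call $e^{2\pi ih_0},T_1,T_2,\dots$ the \emph{modes}. By Fourier expansion, any kernel $k=O_s(m)$ satisfies
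\begin{equation}\label{fluct}
\Big|\int k(y,x)\,dh(x)\Big|\le CmF,\qquad \Big|\iint k\,dh\,dh\Big|\le CmF^2.
\end{equation}

For a smooth symmetric probability density $f$ relative to $\cQ$, define the normalised Fisher information
\[
\cJ(f)=\frac4M\Big\langle\sum_j\big(\partial_{\theta_j}\sqrt f\big)^2\Big\rangle_{\cQ}.
\]
We use three known facts about the COE.
\begin{enumerate}
\item[(F1)] Haar measure on $U(M)$ satisfies a logarithmic Sobolev inequality with constant $6/M$ in the Hilbert--Schmidt metric \cite[Theorem 15]{MM}. The eigenangles of the COE matrix $UU^T$ depend on $U$ with a dimension-free Lipschitz constant, so
$\av{f\log f}_{\cQ}\le C\cJ(f)$.
Now $T_k$ is centred and $k\sqrt M$-Lipschitz, so $F$ has bounded mean and is $C\sqrt M$-Lipschitz. Herbst's argument gives $\langle e^{cF^2}\rangle_{\cQ}\le2$.

\item[(F2)] As $M\to\infty$, the $T_k$ converge under $\cQ$ to independent rotation-invariant complex Gaussians with variances $2k$ \cite{JM}. Rotating all angles by amounts of order $1/M$ shows that $e^{2\pi ih_0}$ is uniform and asymptotically independent of them.

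\item[(F3)] The Jack (zonal) Laurent polynomials in the $e^{i\theta_j}$, indexed by integers $\lambda_1\ge\dots\ge\lambda_M$, form an orthogonal basis of the symmetric functions in $L^2(\cQ)$. They diagonalise the form $\langle\sum_j|\partial_{\theta_j}u|^2\rangle_{\cQ}$, with eigenvalues
\[
\epsilon_\lambda=\sum_i\lambda_i^2+\frac12\sum_{i<j}(\lambda_i-\lambda_j).
\]
Each contains only monomials whose exponents are majorised by $\lambda$ \cite[Chapters 11 and 12]{For}.
\end{enumerate}

\subsection{An exact equation for the density.}

For a polynomial vector field $v$ on symmetric $N\times N$ matrices, let $\partial_v$ be the derivative along $v$ and put $\delta(v)=\frac N2\Tr Hv-\dv v$. For real $x$ let $X_x=E-H-xP$, and write $X=X_0$. The upper left block of $X_x^{-1}$ is $K_x=(Y-x)^{-1}$. If $\partial_v\log|\det X_x|$ is a polynomial and $u\in C_c^\infty$, then
\begin{equation}\label{ibp}
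\av{\partial_v\,u(K_x)}=\av{u(K_x)\,\delta(v)}
\end{equation}
whenever the left side is integrable. Indeed, Gaussian integration by parts applies after inserting a cut-off $\chi(r^{-1}\log|\det X_x|)$. The derivative of the cut-off along $v$ is bounded by a polynomial divided by $r$, and we let $r\to\infty$. Below, $\xi$ is a symmetric $M\times M$ matrix, padded with zeros when necessary.

\begin{lemma}\label{reg}
The matrix $Y$ has a smooth positive density $p$, and
\begin{equation}\label{score}
\nabla\log p=\tfrac N2\av{H_{11}\mid Y}.
\end{equation}
The ratio $f=\cP/\cQ$ is smooth on the torus of angles. Viewing $p$ as a function of the eigenvalues, put $s_i=\partial_i\log p$, where $\partial_i=\partial/\partial y_i$. Then
$\av{(q(y_i)s_i+(M+1)y_i)^4}\le N^C$.
\end{lemma}

\begin{proof}
The matrix $Y$ is the sum of the Gaussian matrix $-H_{11}$ and an independent matrix. This gives the first assertion.

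The field $v=X_x\xi X_x$ satisfies $\partial_vK_x=\xi$. Apply \eqref{ibp} repeatedly to polynomial multiples of such fields. It follows that all distributional derivatives of the law of $K_x$ are finite measures, so $K_x$ has a smooth density. Hence $f$ is smooth in the coordinates $1/(y_j-x)$, and these charts cover the torus as $x$ varies.

For $x=0$ we have $\partial_vY=-Y\xi Y$, and \eqref{ibp} gives
\[
Y(\nabla\log p)Y+(M+1)Y=\av{\big(\tfrac N2HX^2+(N+1)X\big)_{11}\,\Big|\,Y}.
\]
So both $s_i$ and $\tilde s_i=y_i^2s_i+(M+1)y_i$ have fourth moments at most $N^C$. It remains to use $|y_is_i|\le|s_i|+|\tilde s_i|+M+1$.
\end{proof}

\begin{proposition}\label{Ppde}
Put $b_i=\frac2Ny_is_i$ and $\tau=\av{\Tr H\mid Y}$. For every $i$, almost everywhere,
\begin{equation}\label{pde}
\big(q(y_i)+b_i\big)s_i+\frac{M+1}2q'(y_i)+\partial_ib_i
+\frac12\sum_{j\ne i}\frac{b_i-b_j}{y_i-y_j}=\frac\tau2 .
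\end{equation}
\end{proposition}

\begin{proof}
Take $v=[H,[H,\xi]]$. This field is isospectral, so $\Tr Hv=0$ and $\partial_v\det X=0$. On symmetric matrices the map $Z\mapsto AZB+B^TZA^T$ has trace $\Tr A\Tr B+\Tr AB^T$. Applying this to the linearisation of $v$ gives
\[
\delta(v)=N\Tr\xi H_{11}-\Tr\xi\,\Tr H .
\]
Further, $\partial_vX^{-1}=X\xi X^{-1}-2\xi+X^{-1}\xi X$, and hence
\[
\partial_vY=2Y\xi Y-\xi(E-H_{11})Y-Y(E-H_{11})\xi .
\]
By invariance $\nabla\log p$ commutes with $Y$. Put $b=\frac2NY\nabla\log p$. By \eqref{score}, the conditional mean of $\partial_vY$ given $Y$ is
\[
\bar v=2Y\xi Y-E(\xi Y+Y\xi)+\xi b+b\xi .
\]
Eq.~\eqref{ibp}, for test functions supported on invertible matrices, now says that
\[
\dv\bar v+\Tr\big[(\bar v+2\xi)\nabla\log p\big]=\tau\Tr\xi .
\]
Take $Y$ diagonal and let $\xi$ be the projection on the $i$th coordinate. Then
\[
\dv\bar v=(M+1)q'(y_i)+2\partial_ib_i+\sum_{j\ne i}\frac{b_i-b_j}{y_i-y_j},
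\]
where the last sum comes from the off-diagonal directions. This gives \eqref{pde}.
\end{proof}

The proposition holds for all $M\le N$. As a check, for $M=N$ we have $s_i=\frac N2(E-y_i)$, and the left side of \eqref{pde} reduces to $\frac12\sum_j(E-y_j)=\frac12\Tr H$.

\subsection{Bounding the Fisher information via Eq.~(\ref{pde}).}

\begin{proposition}\label{Pfish}
Let $\varepsilon=(m+N^{-1/2})^{1/2}$. Then $\cJ(f)\le C(\av{\tau^2}+\varepsilon)$. Moreover $\cJ(f)\le C$ and $\av{F^2}\le C$.
\end{proposition}

\begin{proof}
\emph{Step 1: an approximate solution.} Put
\[
\omega(y)=2\re G(y),\qquad s^0=-\frac{M+1}2\,\omega,\qquad b^0(y)=\frac2Nys^0(y)=O_s(m).
\]
Let $R_i$ be the left side of \eqref{pde} with each $s_j$ replaced by $s^0(y_j)$. With the kernel $k(y,x)=\frac{b^0(y)-b^0(x)}{2(y-x)}=O_s(m)$ we have
\[
R_i=\frac{M+1}2\Big[q'-q\omega+\frac{M+1}Ny\omega^2\Big]_{y=y_i}+k(y_i,y_i)+\sum_{j=1}^Mk(y_i,y_j).
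\]
In terms of $G$, Eq.~\eqref{z} reads $qG^2-q'G+1=mtG^3$. Taking imaginary parts on the real axis gives
\[
q\omega-q'=my(\omega^2-|G|^2).
\]
Also, $tG(t)^2$ is the Stieltjes transform of $x\omega(x)\rho(x)$. Therefore
\[
\int\frac{y\omega(y)-x\omega(x)}{y-x}\rho(x)\,dx=y\omega\re G-y\re G^2=y|G|^2.
\]
These two identities give
\[
R_i=\frac{M+1}{2N}\big[y(\omega^2-|G|^2)\big]_{y=y_i}+k(y_i,y_i)+\sum_jk(y_i,y_j)-(M+1)\int k(y_i,x)\rho(x)\,dx .
\]
By \eqref{stielt} and \eqref{fluct}, $|R_i|\le CmF$.

\emph{Step 2: an energy identity.} Write $q_i=q(y_i)$, $b_i^0=b^0(y_i)$, and
\[
\sigma_i=s_i-s^0(y_i),\qquad Z=\sum_iq_i^2\sigma_i^2,\qquad I=\av Z.
\]
Since $q\omega-2y$ is bounded, Lemma~\ref{reg} gives $\av{Z^2}\le N^C$. Subtracting $R_i$ from \eqref{pde},
\begin{equation}\label{diff}
(q_i+b_i+b_i^0)\sigma_i+\frac2N\Big[\partial_i(y_i\sigma_i)+\frac12\sum_{j\ne i}\frac{y_i\sigma_i-y_j\sigma_j}{y_i-y_j}\Big]=\frac\tau2-R_i .
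\end{equation}
We multiply by $q_i\sigma_i$, sum over $i$ and average. As $\cP\propto p\prod_{i<j}|y_i-y_j|$, integration by parts gives
\[
\av{q_i\sigma_i\,\partial_i(y_i\sigma_i)}
=\frac12\Big\langle\sigma_i^2\Big(1-y_i^2-q_iy_is_i-\sum_{j\ne i}\frac{q_iy_i}{y_i-y_j}\Big)\Big\rangle .
\]
The singular terms here and in \eqref{diff} add up to a regular one:
\[
-\frac12\sum_{i\ne j}\frac{q_iy_j\,\sigma_i\sigma_j}{y_i-y_j}=\frac14\sum_{i\ne j}(1-y_iy_j)\sigma_i\sigma_j ,
\]
because $q_iy_j-q_jy_i=(y_iy_j-1)(y_i-y_j)$. We obtain
\begin{equation}\label{energy}
\begin{split}
\Big\langle\sum_iq_i\sigma_i^2\big(q_i+\tfrac12b_i+b_i^0\big)\Big\rangle
&+\frac1{2N}\Big\langle\sum_{i,j}(1+\delta_{ij})(1-y_iy_j)\sigma_i\sigma_j\Big\rangle\\
&=\Big\langle\sum_iq_i\sigma_i\big(\tfrac\tau2-R_i\big)\Big\rangle .
\end{split}
\end{equation}
To justify the calculation, perform it with a cut-off $\prod_j\chi(y_j/r)$. The only extra term is at most $C\av{Z\,1_{\max_j|y_j|>r}}$, which vanishes as $r\to\infty$. All terms in \eqref{energy} are integrable, by the bounds in the next step.

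\emph{Step 3: coercivity.} The term with $b_i^0$ and the double sum in \eqref{energy} are $O(mI)$. By \eqref{score}, $|b_i|\le Cq_i\Xi$, where $\Xi=\av{\|H_{11}\|\mid Y}$. Let $\ell=\lceil\sqrt N\rceil$. Gaussian concentration gives $\|\Xi\|_{L^\ell}\le C\sqrt{(M+\ell)/N}\le C\varepsilon$. By H\"older's inequality and interpolation,
\[
\av{\Xi Z}\le\|\Xi\|_{L^\ell}\;I^{1-2/\ell}\av{Z^2}^{1/\ell}\le C\varepsilon(1+I).
\]
So the left side of \eqref{energy} is at least $I-C\varepsilon(1+I)$. For small $m_0$, the Cauchy--Schwarz inequality on the right side gives
\begin{equation}\label{Ibound}
I\le CM\big(\av{\tau^2}+m^2\av{F^2}+\varepsilon\big).
\end{equation}

\emph{Step 4: comparison with $\cQ$.} Put
\[
\lambda(y,x)=\log\frac{\sin\frac12(\theta(y)-\theta(x))}{y-x}
=\mathrm{const}-\tfrac12\log q(y)-\tfrac12\log q(x)+O_s(m).
\]
Then $\partial_i\log f=s_i-\lambda_1(y_i,y_i)-\sum_j\lambda_1(y_i,y_j)$, where $\lambda_1$ is the derivative in the first variable. The numerator in $\lambda$ contributes a constant to $\int\lambda(y,x)\,d\bar n(x)$. Hence \eqref{stielt} gives
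\[
\int\lambda_1(y,x)\,d\bar n(x)=-\re\Lambda'(y)=-\tfrac M2\omega(y)+O(m)/q(y).
\]
Together with \eqref{fluct}, this shows that $q_i\partial_i\log f=q_i\sigma_i+O(mF)$. Since $q\theta'\ge c$, we get from \eqref{Ibound}
\[
\cJ(f)\le C\big(\av{\tau^2}+m^2\av{F^2}+\varepsilon\big)<\infty .
\]
By (F1) and the entropy inequality, $c\av{F^2}\le\av{f\log f}_{\cQ}+\log2\le C(1+\cJ(f))$. For small $m_0$ the term $m^2\av{F^2}$ can therefore be absorbed. Finally, $\av{\tau^2}\le\av{(\Tr H)^2}=2$.
\end{proof}

\subsection{The case $M=o(N)$.}

\begin{lemma}\label{Ltau}
If $m\to0$, then $\av{\tau^2}\to0$.
\end{lemma}

\begin{proof}
Fix a real polynomial $\psi$ and let $v=N^{-1}X\big(\psi(H)-P\psi(H)P\big)X$. Then $\partial_vK=0$, so $\av{\delta(v)\mid K}=0$ by \eqref{ibp}. The constant field $v_0=N^{-1}\mathbf 1$ has $\delta(v_0)=\frac12\Tr H$. Therefore $\tau=2\av{\delta(v_1)+\delta(v_2)\mid K}$, where $v_1+v_2=v_0-v$ and
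\[
v_1=N^{-1}\varphi(H),\qquad \varphi(x)=1-(E-x)^2\psi(x),\qquad v_2=N^{-1}XP\psi(H)PX .
\]
For a polynomial field $w$ with Jacobian $w'$, two Gaussian integrations by parts give
\[
\av{\delta(w)^2}\le\tfrac N2\av{\Tr w^2}+\av{\|w'\|_{HS}^2}.
\]
The matrix $v_2$ has rank at most $M$. Its Jacobian is a finite sum of maps $Z\mapsto N^{-1}AZB$, where $A$ or $B$ has rank at most $M$ and both have norms bounded by a polynomial in $\|H\|$. Hence $\av{\delta(v_2)^2}\le C_\psi m$.

The Jacobian of $v_1$ is symmetric. Its eigenvalues are $N^{-1}$ times the divided differences of $\varphi$ at pairs of eigenvalues of $H$. The semicircle law thus gives
\[
\limsup\av{\tau^2}\le C\int_{-2}^2\varphi^2\,dx+C\int_{-2}^2\!\int_{-2}^2\Big(\frac{\varphi(x)-\varphi(x')}{x-x'}\Big)^2dx\,dx' .
\]
The right side is a squared $H^{1/2}$ norm. A point has zero $H^{1/2}$ capacity, so there are smooth $\varphi$, equal to $1$ near $E$, that make it arbitrarily small. For such $\varphi$, approximate $(1-\varphi)/(E-x)^2$ by polynomials $\psi$ in $C^1[-2,2]$.
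\end{proof}

\subsection{The counting function for $M$ proportional to $N$.}\label{sclt}

\begin{proposition}\label{Pclt}
Let $m\to\mu\in(0,m_0]$. For every signed measure $\alpha$ with a smooth density on the circle, $\int h\,d\alpha$ converges in law to a centred Gaussian of variance $\pi^{-2}\iint g\,d\alpha\,d\alpha$. Here $g$ is the kernel \eqref{green} at $m=\mu$. The measure may depend on $N$ if its density converges in $C^2$.
\end{proposition}

\begin{proof}
Fix finitely many points $t$ with $\im t>0$. Constants may now depend on these points and on $\mu$.

\emph{Step 1: $\|(E-H-tP)^{-1}\|\le C$ with probability tending to one.} For a small fixed $\eta$, the spectral subspace $\mathcal V$ of $H_{22}$ for $[E-\eta,E+\eta]$ has dimension at most $M/2$, by the semicircle law. The Gaussian block $H_{12}$ is independent of $\mathcal V$, so $|H_{12}x|\ge c|x|$ on $\mathcal V$. Also $\|H\|\le3$. All three statements hold with probability tending to one.

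Suppose a unit vector $x=(x_1,x_2)$ has $|(E-H-tP)x|\le\beta\le1$. The imaginary part of the quadratic form gives $|x_1|\le C\sqrt\beta$. Then $|H_{12}x_2|+|(E-H_{22})x_2|\le C\sqrt\beta$. The second term bounds the component of $x_2$ orthogonal to $\mathcal V$, and the first then bounds the component in $\mathcal V$. So $1\le C\sqrt\beta$, as required.

\emph{Step 2: the flow.} Let $H_s$, $0\le s\le1$, be the symmetric matrix Brownian motion with $H_0=0$ and $H_1=H$. Its It\^o rule is $dH\,B\,dH=N^{-1}(\Tr B+B^T)\,ds$. With $z=z(t)$ and $w=E-z$, put
\[
\cR_s=(z+sw-H_s-tP)^{-1},\qquad \cL_s=\Tr\log\cR_s^{-1},\qquad \Delta_s=\Tr\cR_s-Nw,
\]
with arguments taken in $[-\pi,0]$. By \eqref{z}, $\Delta_0=0$.

Since $\im(z+sw)=(1-s)\im z$, we have $\|\cR_s\|\le C/(1-s)$. For fixed $\beta>0$ we also have $\sup_{s\ge1-\beta}\|H_s-H\|\le3\sqrt\beta$ with probability tending to one. Taking $\beta$ small and using Step 1, we get $\sup_s\|\cR_s\|\le C$ with probability tending to one. We stop the process if this bound fails.

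It\^o's formula gives
\begin{align*}
d\cR&=\cR\,dH\,\cR+N^{-1}(\Delta\cR^2+\cR^3)\,ds,\\
d\cL&=-\Tr\cR\,dH+\Big(\frac{Nw^2}2-\frac{\Delta^2}{2N}-\frac{\Tr\cR^2}{2N}\Big)ds .
\end{align*}
The trace of the first equation and Gronwall's inequality show that $\sup_s|\Delta_s|$ is tight.

Let $t_1,t_2$ be two of the chosen points or their conjugates, where in this proof we put $z(\bar t)=\overline{z(t)}$. For the corresponding resolvents let $\chi_s=N^{-1}\Tr\cR^{(1)}_s\cR^{(2)}_s$. The first equation gives $\chi_s=\chi_0+\int_0^s\chi^2+o(1)$, uniformly in $s$ and in probability. As $\chi$ is bounded, $\chi_s=\chi_0/(1-s\chi_0)+o(1)$. Since $\chi_0=1-D(t_1,t_2)$,
\[
\int_0^1\chi_s\,ds=-\log D(t_1,t_2)+o(1).
\]
Consequently $\cL_1(t)-\Lambda(t)$ is, up to $o(1)$, the final value of a continuous martingale, and the covariations of these martingales are $-2\log D(t_1,t_2)+o(1)$. By the martingale central limit theorem, the variables $\im(\cL_1(t)-\Lambda(t))$ are asymptotically jointly Gaussian and centred, with covariance
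\begin{equation}\label{cov}
\log\bigg|\frac{D(t_1,t_2)}{D(t_1,\bar t_2)}\bigg|
=\log\bigg|\frac{(t_1-t_2)(z_1-\bar z_2)}{(z_1-z_2)(t_1-\bar t_2)}\bigg| .
\end{equation}
The second form follows by subtracting two copies of \eqref{z}, which gives
\[
(z_1-z_2)\,D(t_1,t_2)=-\frac{m\,(t_1-t_2)}{(z_1-t_1)(z_2-t_2)}.
\]

\emph{Step 3: boundary values.} The function $-\pi^{-1}\im(\cL_1(t)-\Lambda(t))$ is bounded and harmonic with boundary values $h$. So it is the Poisson integral of $h$. In coordinates $u_1,u_2$ on the unit disc, \eqref{cov} is $-\log|1-u_1\bar u_2|$ plus a function that is harmonic in each variable and smooth up to the boundary. So it is the double Poisson integral of its boundary value, which is $g$.

This proves the claim for linear combinations of harmonic measures, and their densities are dense in $C^2$. To pass to general $\alpha$, use
\[
\Big|\int h\,d\alpha\Big|\le C\,\|d\alpha/d\theta\|_{C^2}\,(|h_0|+F).
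\]
Here $F$ is tight by Proposition~\ref{Pfish}. So is $h_0$, because it differs from any one Poisson integral of $h$ by $O(F)$.
\end{proof}

\subsection{Proof of Theorems \ref{T1} and \ref{T2} and of Corollary \ref{C3}.}

We need two more lemmas, proved in the appendices.

\begin{lemma}\label{Lcomp}
Let $M\to\infty$, and let $f_1,f_2$ be smooth symmetric probability densities relative to $\cQ$ with $\cJ(f_1),\cJ(f_2)\le C$. Suppose that the modes have the same finite-dimensional limit laws under $f_1\cQ$ and $f_2\cQ$. Then $\av{|f_1-f_2|}_{\cQ}\to0$.
\end{lemma}

\begin{lemma}\label{Lstar}
The ratio $f_*=\cP_*/\cQ$ is smooth on the torus, with $\cJ(f_*)\le C$ and $\av{|f_*-1|}_{\cQ}\le Cm$. If $m\to\mu>0$, the modes converge under $\cP_*$ to those of the centred Gaussian field with covariance $\pi^{-2}g$.
\end{lemma}

The relative entropy is bounded, by (F1) and Proposition~\ref{Pfish}. For the other assertions it suffices to consider sequences along which $m\to\mu\in[0,m_0]$.

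Suppose $\mu=0$. Then $\cJ(f)\to0$ by Proposition~\ref{Pfish} and Lemma~\ref{Ltau}, so the relative entropy tends to zero. By Pinsker's inequality and Lemma~\ref{Lstar}, both $f-1$ and $f_*-1$ tend to zero in $L^1(\cQ)$.

Suppose $\mu>0$. By Propositions~\ref{Pfish} and~\ref{Pclt} and Lemma~\ref{Lstar}, we may apply Lemma~\ref{Lcomp} to $f$ and $f_*$. This proves Theorem~\ref{T1}. Moreover $h_0$ has a centred Gaussian limit, so $\av{e^{2\pi ih_0}}$ has a positive limit. The same average vanishes under $\cQ$. This completes the proof of Theorem~\ref{T2}.

Finally let $E=0$. Then $z(-\bar t)=-\overline{z(t)}$, which gives $\bar n(-y)=N-\bar n(y)$ and $\phi(-y)=2\pi-\phi(y)$. Hence $\Omega=\pi N$. Next,
\[
\det S=\frac{\det(X-iP)}{\det(X+iP)}=e^{2i\im\cL_1(i)}.
\]
The point $z(i)$ is purely imaginary, so $\im\Lambda(i)=-\pi N/2$. In the limit, $z(i)=-ir$, $D(i,i)=1+a$ and $D(i,-i)=1-a$. By \eqref{cov} the limiting variance of $\im\cL_1(i)$ is $\log\frac{1+a}{1-a}$. Together with $a=1-\mu/4+O(\mu^2)$ this gives \eqref{detS}. \qed

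\section{Conclusions and open problems}

For $M\le m_0N$ we have found the asymptotic law of the whole $K$-matrix of the GOE. As long as $M=o(N)$, Brouwer's law needs no correction beyond a deterministic change of the eigenvalues. When a finite fraction of the states is coupled, the smoothed number of levels above $E$ has Gaussian fluctuations of finite variance. The matrix $K$ determines this number modulo one, and summing over the unseen integer produces the theta factor and the parity effect.

We expect \eqref{main} to hold as long as $\Gamma$ stays away from the real axis, which at $E=0$ means $m<8/9$. Our proof does not reach that far, mainly because the coercivity of \eqref{energy} uses the smallness of $m$. It also gives no rate of convergence.

For the Gaussian couplings $W$ of \cite{FN}, the $K$-matrix has the law of $(W^TW)^{1/2}K(W^TW)^{1/2}$ with $K$ independent of $W$. Theorem~\ref{T1} therefore describes it as an explicit mixture. A product formula like \eqref{main} for that model remains to be established, as do the analogues for the other two symmetry classes.

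\appendix
\section{Proof of Lemma \ref{Lcomp}.}

Fix $\ell\ge1$. Suppose that $\epsilon_\lambda\le\ell M$ in (F3), and let $k=\lambda_{\lceil M/2\rceil}$. A median minimises the sum of absolute deviations, so
\[
\sum_{i<j}(\lambda_i-\lambda_j)\ge\frac M2\sum_i|\lambda_i-k|.
\]
Also at least half of the $\lambda_i$ satisfy $|\lambda_i|\ge|k|$. Therefore $\sum_i|\lambda_i-k|\le4\ell$ and $k^2\le2\ell$.

By convexity, the first bound passes to every exponent majorised by $\lambda$. Each of the corresponding symmetrised monomials is $e^{ik\sum_j\theta_j}$ times a polynomial of degree at most $4\ell$ in the $T_j$ and $\bar T_j$ with $j\le4\ell$. So all eigenfunctions with $\epsilon_\lambda\le\ell M$ belong to one finite-dimensional space of polynomials in the modes and their conjugates, and this space does not depend on $M$.

Let $u_a$ be the projection of $\sqrt{f_a}$ on these eigenfunctions, for $a=1,2$. By (F3),
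\[
\av{|\sqrt{f_a}-u_a|^2}_{\cQ}\le\frac{\cJ(f_a)}{4\ell},\qquad\text{so}\qquad
\av{\big|f_a-|u_a|^2\big|}_{\cQ}\le C\ell^{-1/2}.
\]
By (F1) and (F2), the Gram matrix of a monomial basis of our space converges to a nondegenerate matrix. Hence the coefficients of the $u_a$ are bounded. Along a subsequence we may replace the $u_a$ by fixed polynomials, at a cost $o(1)$.

Put $d=|u_1|^2-|u_2|^2$ and $\psi=d/(|d|+\ell^{-1})$. Then $\psi$ is a continuous function of finitely many modes and $|\psi|\le1$. By hypothesis $\av{(f_1-f_2)\psi}_{\cQ}\to0$. Since $d\psi\ge|d|-\ell^{-1}$, we conclude that
\[
\limsup\av{|f_1-f_2|}_{\cQ}\le C\ell^{-1/2}.
\]
Every subsequence has a further subsequence with this property, and $\ell$ is arbitrary. \qed

\section{Proof of Lemma \ref{Lstar}.}

By \eqref{chord}, \eqref{kappa} and the estimates on $\theta$ and $\phi$ in Section~\ref{sprel}, the constant can be chosen so that
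\[
k_*(y,x)=\log\frac{(y-x)\,\vartheta_1(\phi(y)-\phi(x))}{\sqrt{q(y)q(x)}\,\sin^2\frac12(\theta(y)-\theta(x))}+\mathrm{const}=O_s(m).
\]
We claim that
\begin{equation}\label{fstar}
f_*\propto\exp\Big(\frac14\iint k_*\,dh\,dh\Big)\,\vartheta_3\Big(\Omega+\sum_j\phi_j\Big).
\end{equation}
The measure $dh=\sum_j\delta_{y_j}-d\bar n$ has total mass zero, so the constant and the factors $q$ in $k_*$ may be dropped. The pairs $i\ne j$ then convert the repulsion in $\cQ$ into that in \eqref{main}. The terms $i=j$ give $(\phi'/\theta'^2)^{1/4}$, and the cross terms give $e^{-V}$. This proves \eqref{fstar}.

By \eqref{fluct} and \eqref{kappa}, the logarithm of the right side of \eqref{fstar} is $O(mF^2)$, and its derivative in each $\theta_j$ is $O(mF)$. For small $m_0$, (F1) gives the two bounds in the lemma and shows that $f_*$ is bounded in $L^2(\cQ)$.

Now let $m\to\mu>0$, put $L=\log(1/\kappa)$, and define
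\[
\mathcal B(h)=\frac14\iint k_*\,dh\,dh-\frac1{8L}\Big(\int h\,d\phi\Big)^2 .
\]
We have $\int h\,d\phi\equiv-\Omega-\sum_j\phi_j$ modulo $2\pi$. Poisson summation therefore turns \eqref{fstar} into
\[
f_*\propto\sum_{n\in\mathbb Z}e^{\mathcal B(h+n)}.
\]
Let $\gamma_0$ be the product of Lebesgue measure for $h_0\in\mathbb R$ and the Gaussian law in (F2) for the $T_k$. On sets where $F$ is bounded, $f_*$ is uniformly approximated by continuous functions of finitely many modes. By (F2) and uniform integrability, the modes converge under $\cP_*$ to those of the probability measure $\gamma\propto e^{\mathcal B}\gamma_0$, with all objects taken at their limits.

It remains to identify $\gamma$. For a smooth function $u$ on the circle, let $\cD_0(u)$ be the Dirichlet integral of its harmonic extension to the unit disc, in the angle $\theta$. Let $\cD_\Gamma(u)$ be the Dirichlet integral of the function on the lower half-plane that equals $u$ on $\Gamma$, vanishes on $\mathbb R\cup\{\infty\}$ and is harmonic elsewhere.

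Use the coordinate $t$ inside $\Gamma$ and the coordinate $\Phi$ outside. The Dirichlet-to-Neumann map has eigenvalues $|k|$ for the disc. For the annulus it has eigenvalues $k\coth kL$, and $1/L$ when $k=0$. Since
\[
\log|\vartheta_1(\varphi)|=\mathrm{const}-\sum_{k\ge1}\frac{\coth kL}{k}\cos k\varphi,
\]
we obtain
\begin{align*}
\pi\cD_0(u)&=-\iint\log\Big|\sin\frac{\theta(y)-\theta(x)}2\Big|\,du\,du,\\
\pi\cD_\Gamma(u)&=-\iint\log\big|(y-x)\,\vartheta_1(\phi(y)-\phi(x))\big|\,du\,du+\frac1{2L}\Big(\int u\,d\phi\Big)^2 .
\end{align*}
Thus $\mathcal B=\frac\pi2\cD_0-\frac\pi4\cD_\Gamma$.

Denote the associated bilinear forms by the same letters. Under a shift of $h$ by a smooth function $u$, the logarithmic derivative of $\gamma_0$ is $-\pi\cD_0(u,h)$. That of $\gamma$ is therefore $-\frac\pi2\cD_\Gamma(u,h)$. Given a measure $\alpha$ with smooth density, take $u(y)=\pi^{-2}\int g(y,x)\,d\alpha(x)$. Green's formula gives $\frac\pi2\cD_\Gamma(u,h)=\int h\,d\alpha$. Integration by parts then shows that the characteristic function $\Psi$ of $\int h\,d\alpha$ under $\gamma$ solves
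\[
\Psi'(\beta)=-\beta\,\Psi(\beta)\int u\,d\alpha .
\]
So $\gamma$ is the centred Gaussian field with covariance $\pi^{-2}g$. \qed

\end{document}
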